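\documentclass[10pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Ex}{\operatorname{Ex}}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\begin{frontmatter}

\title{The Minimal Globally Stabilizing Horizon of Model Predictive Control for a Strongly Unstable Parabolic PDE with Advection, and Its Increase for Low-Rank POD Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the prediction horizon that nonlinear model predictive control without terminal conditions needs in order to stabilize $y_t-\theta y_{xx}+y_x+\rho(y^3-y)=u$ globally, on the unit interval with Dirichlet conditions. The control is distributed and unconstrained. The diffusion $\theta$, the control weight $\lambda$ and the sampling time are fixed, and $\rho\to\infty$. The minimal horizon is asymptotic to $\lambda\rho\,\theta(1-e^{-1/\theta})$. The constant comes from controls that create sign changes of the state near the inflow boundary. Galerkin models of bounded rank, such as those from proper orthogonal decomposition (POD), lose this effect. If they resolve the positive steady state, the reduced closed loop needs a horizon of at least $(1-o(1))\lambda\rho$. Asymptotically, this is longer by a factor greater than the P\'eclet number $1/\theta$.
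\end{abstract}

\end{frontmatter}

\section{Introduction}

Nonlinear model predictive control (NMPC) produces a feedback by solving a finite horizon problem at each sampling instant and applying the beginning of the optimal control \cite{GP11}. Without terminal costs or constraints, stability depends on the length of the horizon. So does the computational work, and one therefore wants to know the shortest horizon that stabilizes.

Sufficient lengths follow from relaxed dynamic programming and a bound on the optimal cost \cite{GPSW10,RA12}. For reaction-diffusion equations such a bound is supplied by the feedback $u=-Ky$ \cite{AGW10,GP11}; see \cite{AKR23} for finitely many saturated actuators. Alla and Volkwein \cite{AV15} added an advection term and studied
\[
y_t-\theta y_{xx}+y_x+\rho(y^3-y)=u\quad\text{on }(0,1),
\]
with running cost $\frac12(\|y\|^2+\lambda\|u\|^2)$. The advection cancels in the underlying $L^2$ estimate, so it leaves no trace in their horizon. For large $\rho$, linear feedback bounds the optimal cost by $\frac\gamma2\|y\|^2$ with $\gamma\approx2\lambda\rho$. The criterion of \cite{RA12} then asks for a horizon of order $\gamma\log(\gamma/\Delta t)$, which is of order $\rho\log\rho$ for a fixed sampling time $\Delta t$.

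The main subject of \cite{AV15} is the horizon of a surrogate model obtained by proper orthogonal decomposition (POD). The sufficient horizon found there grows with the reduction error. Later work certifies reduced-order MPC of linear parabolic equations by a posteriori estimates \cite{DG23,AKV25}, and uses POD in receding horizon control of fluids \cite{AFS26}. The stability conditions in these papers are sufficient ones. They do not tell whether a reduced model really needs a longer horizon.

We ask how the advection changes the true minimal horizon, and whether a POD model inherits the change. We answer this for unconstrained controls and global stability, with $\theta,\lambda,\Delta t$ fixed and $\rho\to\infty$. For the full equation the minimal horizon is asymptotic to
\begin{equation}\label{Tstar}
T_*=\lambda\rho\,\theta\big(1-e^{-1/\theta}\big).
\end{equation}
A Galerkin model of bounded rank that resolves the positive steady state needs at least $(1-o(1))\lambda\rho$, whatever its basis. We are not aware of earlier matching upper and lower bounds for the global horizon of this equation.

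Several ingredients are known. The use of a reversed gradient flow to raise the energy at least cost comes from large deviation theory \cite{FJ82,KORV07}. Slow motion along nearly stationary states follows Coron and Tr\'elat \cite{CT04}; for the influence of a drift on constrained controllability see \cite{MRZ20}. We glue stationary solutions between prescribed zeros, in the spirit of Carr and Pego \cite{CP89}, and we use theorems of Henry \cite{Hen85} and Yomdin \cite{YC04}. The new difficulty is that the equation is a gradient flow for a weighted norm, while the control is paid for in the unweighted norm. We show that the weighted lower bound is nevertheless attained asymptotically.

Section~\ref{S2} sets up the control system. Section~\ref{S3} determines the minimal horizon, and Section~\ref{S4} treats reduced-order models. The estimates for nearly stationary states are proved in two appendices.

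\section{Formulation of the control system}\label{S2}

Let $H=L^2(0,1)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $V=H^1_0(0,1)$. We consider
\begin{equation}\label{pde}
\begin{gathered}
y_t=f(y)+u,\qquad f(y)=\theta y_{xx}-y_x+\rho(y-y^3),\\
y(0,t)=y(1,t)=0,\qquad y(\cdot,0)=y_\circ\in H,
\end{gathered}
\end{equation}
with $u\in L^2(0,T;H)$. By standard parabolic theory there is a unique weak solution. It belongs to $H^1(t_0,T;H)\cap L^2(t_0,T;H^2\cap V)$ for $t_0>0$, and also for $t_0=0$ if $y_\circ\in V$. For $T\in(0,\infty]$ put
\[
W_T(y_\circ)=\inf_u\int_0^T\|y(t)\|^2+\lambda\|u(t)\|^2\dd t.
\]
We have dropped the usual factor $1/2$, which does not affect the minimizers. For finite $T$ the infimum is attained, by the direct method. Clearly $W_T$ is nondecreasing in $T$.

The positive numbers $\theta$, $\lambda$ and $\Delta t$ are fixed throughout, and $\rho$ is large. Positive constants $c,C$ do not depend on $\rho$ unless this is indicated.

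Testing \eqref{pde} with $y$ gives
\begin{equation}\label{L2}
\frac12\frac{\mathrm d}{\mathrm dt}\|y\|^2+\theta\|y_x\|^2+\rho\|y\|_{L^4}^4=\rho\|y\|^2+\langle u,y\rangle .
\end{equation}
For $u=-2\rho y$, the function $R=\|y\|^2$ thus satisfies $R'\le-2\rho R(1+R)$. Integrating $(\log(1+R))'\le-2\rho R$ we obtain
\begin{equation}\label{gamma}
W_\infty(y_\circ)\le\gamma\log\big(1+\|y_\circ\|^2\big)\le\gamma\|y_\circ\|^2,\qquad\gamma=2\lambda\rho+\frac1{2\rho}.
\end{equation}

To see the advection we introduce the weight $w(x)=e^{-x/\theta}$ and its mean $\bar w=\theta(1-e^{-1/\theta})$, so that $T_*=\lambda\rho\bar w$. Let $\langle\cdot,\cdot\rangle_w$ and $\|\cdot\|_w$ be the inner product and norm of $L^2(w\dd x)$. Note that $e^{-1/\theta}\|\cdot\|^2\le\|\cdot\|_w^2\le\|\cdot\|^2$. The energy
\[
E(y)=\int_0^1w\Big(\frac\theta2y_x^2-\frac\rho2y^2+\frac\rho4y^4\Big)\dd x
\]
satisfies $\frac{\mathrm d}{\mathrm dt}E(y)=-\langle f(y),f(y)+u\rangle_w$ along solutions. Hence
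\begin{equation}\label{energy}
4\frac{\mathrm d}{\mathrm dt}E(y)\le\|u\|_w^2,\qquad
2\frac{\mathrm d}{\mathrm dt}E(y)+\|f(y)\|_w^2\le\|u\|_w^2 .
\end{equation}
For $\rho>\theta\pi^2+1/(4\theta)$ there is a unique positive steady state $\phi$, and $\phi<1$ \cite[Chapter~3]{CC03}. It minimizes $E$, because $E$ has a nonzero, nonnegative minimizer.

\section{Nonlinear model predictive control}\label{S3}

\subsection{The NMPC method and its minimal horizon}

Let $N\ge1$ and $T=N\Delta t$. At time $n\Delta t$ the NMPC method selects a global minimizer for $W_T(y(n\Delta t))$ and applies it to \eqref{pde} for a time $\Delta t$. All statements below hold for every selection of minimizers.

\begin{theorem}\label{main}
Let $\theta,\lambda,\Delta t>0$ and $\varepsilon\in(0,1)$, and let $T_*$ be given by \eqref{Tstar}. There are $\rho_0,c,C>0$ such that the following holds for all $\rho\ge\rho_0$.
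\begin{enumerate}
\item[\rm1)] If $N\Delta t\ge(1+\varepsilon)T_*$, the origin is globally exponentially stable in $H$ for the closed loop. For every $y_\circ\in H$ the infinite horizon cost of the closed loop is at most $(1+e^{-c\sqrt\rho})\,W_\infty(y_\circ)$.
\item[\rm2)] If $N\Delta t\le(1-\varepsilon)T_*$, the closed loop with $y_\circ=\phi$ satisfies $\|y(t)-\phi\|\le C\rho^{-1/2}$ and $\|y(t)\|\ge1/2$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\subsection{Nearly stationary states}

For $y\in H^2\cap V$ put $D(y)=\|y\|^2+\|f(y)\|^2$. The first proposition collects static estimates and is proved in Appendix~\ref{AppA}.

\begin{proposition}\label{static}
We have $\|\phi\|\to1$ and $-4E(\phi)/\rho\to\bar w$ as $\rho\to\infty$. Moreover:
\begin{enumerate}
\item[\rm1)] Let $M>0$ and $\eta\in(0,1)$. For large $\rho$, all $y\in H^2\cap V$ with $\|f(y)\|\le M$ satisfy
\begin{gather}
\|y\|_{L^\infty}^2\le CD(y),\label{sup}\\
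4\big(E(y)-E(\phi)\big)\ge(1-\eta)\bar w\rho\big(\|\phi\|^2-\|y\|^2\big)-\eta\sqrt\rho,\label{fine}\\
-4E(y)\le\bar w\rho\|y\|^2+\eta\rho.\label{coarse}
\end{gather}
\item[\rm2)] Put $d(y)=\theta\|(y-\phi)_x\|^2+\rho\|y-\phi\|^2$. There is $\kappa>0$ such that, for large $\rho$, on $\mathcal N=\{y\in V: d(y)\le\kappa\sqrt\rho\}$ we have
\begin{equation}\label{well}
c\,d(y)\le E(y)-E(\phi)\le C\rho^{-1}\|f(y)\|^2 .
\end{equation}
Here $\|f(y)\|=\infty$ if $y\notin H^2$.
\end{enumerate}
\end{proposition}

By \eqref{energy}, steering $y$ to zero costs at least $-4\lambda E(y)$. A control can come close to this bound only by acting where $w\approx1$. The next result, proved in Appendix~\ref{AppB}, says that such controls exist.

\begin{proposition}\label{steer}
Let $M,\eta>0$. For large $\rho$, all $y\in H^2\cap V$ with $\|f(y)\|\le M$ satisfy
\[
W_\infty(y)\le-4\lambda E(y)+\eta\rho .
\]
\end{proposition}

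The following lemma gives a better cost bound for small states. It also shows that trajectories of moderate cost are nearly stationary most of the time.

\begin{lemma}\label{aux}
Let $\rho$ be large.
\begin{enumerate}
\item[\rm1)] If $D(y)\le1$, then $W_\infty(y)\le C\big(D(y)+\rho D(y)^2\big)$.
\item[\rm2)] Let $1\le\sigma\le\rho$, and let $(y,u)$ solve \eqref{pde} with cost at most $\Gamma$ on an interval $[t_0,t_1]$ of length at least $3\sigma$. Then
\[
\int_{t_0+2\sigma}^{t_1-\sigma}D(y(t))\dd t\le C\rho\Gamma/\sigma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
1) Put $K=1+\rho\|y\|_{L^\infty}^2$ and $r(t)=e^{-Kt}$. The trajectory $r(t)y$ belongs to the control $u=-Kry-rf(y)-\rho(r-r^3)y^3$. Since $\|u\|\le r(2K\|y\|+\|f(y)\|)$, its cost is at most $CKD(y)$. Now use \eqref{sup}.

2) Choose $t'\in(t_0,t_0+\sigma)$ and $t''\in(t_1-\sigma,t_1)$ at which $\|y\|^2\le\Gamma/\sigma$. By \eqref{L2}, the integral of $\theta\|y_x\|^2+\rho\|y\|_{L^4}^4$ over $[t',t_1]$ is at most $C\rho\Gamma$. So $E(y)\le C\rho\Gamma/\sigma$ at some time in $[t_0+\sigma,t_0+2\sigma]$. Also $E(y(t''))\ge-\rho\Gamma/(2\sigma)$. Integrate the second inequality in \eqref{energy} between these two times.
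\end{proof}

\subsection{Asymptotic stability for long horizons}

\begin{proposition}\label{ratio}
For $\delta\in(0,1)$ there is $c>0$ such that, for large $\rho$ and all $T\ge T_*+7\delta\rho$,
\[
W_\infty\le\big(1+e^{-c\sqrt\rho}\big)W_T\quad\text{on }H.
\]
\end{proposition}

\begin{proof}
Put $\sigma=\delta\rho$. By monotonicity we may take $T=T_*+7\sigma$. Let $(y,u)$ be optimal for $W_T(y_\circ)$ and let $\omega(t)$ be its cost on $[t,T]$. Then
\[
\omega(t)=W_{T-t}(y(t))\le W_\infty(y(t)).
\]

\emph{Step 1: $\omega(5\sigma)=o(\rho)$, uniformly in $y_\circ$.}
By \eqref{gamma}, $-\omega'\ge\|y\|^2\ge e^{\omega/\gamma}-1$. Hence $1-e^{-\omega(t)/\gamma}\le e^{-t/\gamma}$ and $\omega(\sigma)\le C_\delta\rho$. Lemma~\ref{aux} gives $\int_{3\sigma}^{T-\sigma}D(y)\dd t\le C_\delta\rho$. So there is $M=M(\delta)$ such that $\|f(y(t))\|\le M$ for all $t\in[3\sigma,T-\sigma]$ outside a set of measure less than $\sigma$. Call these times good.

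Fix $\eta>0$ and a good time $t_1\le4\sigma$, and put $A=\int_{t_1}^T\|y\|^2\dd t$. For every good $t\ge4\sigma$, \eqref{energy} and Proposition~\ref{steer} yield
\[
A+4\lambda\big(E(y(t))-E(y(t_1))\big)\le\omega(t_1)\le-4\lambda E(y(t_1))+\eta\rho .
\]
With \eqref{coarse} this becomes $A\le T_*\|y(t)\|^2+(1+\lambda)\eta\rho$. The good times $t\ge4\sigma$ have measure at least $T_*+\sigma$. Averaging over them gives
\[
A\le\frac{T_*}{T_*+\sigma}A+(1+\lambda)\eta\rho ,
\]
so $A\le C_\delta\eta\rho$. By \eqref{gamma}, $\sigma\omega(5\sigma)\le\int_{4\sigma}^{5\sigma}\omega\dd t\le\gamma A$. As $\eta$ is arbitrary, the claim follows.

\emph{Step 2: fast decay.}
Suppose that $\omega(t)\le\Gamma\le\rho$. Put $s=L\max(\rho^{1/2},\rho^{3/4}\Gamma^{1/4})$ with a constant $L\ge1$, and assume $s\le\rho$ and $t+4s\le T$. By Lemma~\ref{aux}-2) there is $t'\in[t+2s,t+3s]$ with $D(y(t'))\le C\rho\Gamma/s^2$. Hence
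\[
D(y(t'))\le C\Gamma/L^2,\qquad\rho D(y(t'))^2\le C\Gamma/L^4 .
\]
For a large fixed $L$ we get $D(y(t'))\le1$, and Lemma~\ref{aux}-1) gives $\omega(t')\le W_\infty(y(t'))\le\Gamma/2$.

Start with $t=5\sigma$ and $\Gamma_0=\omega(5\sigma)$. Then $k$ halvings need a time of at most $4L(k\rho^{1/2}+7\rho^{3/4}\Gamma_0^{1/4})$. By Step~1 this is less than $\sigma$ if $k=\lceil c\sqrt\rho\rceil$ with small $c$. We thus reach a time at which $W_\infty(y(t))\le2^{-k}\omega(0)$. Following $u$ up to that time shows $W_\infty(y_\circ)\le(1+2^{-k})\omega(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}-1)]
We use the relaxed dynamic programming argument \cite{GP11}. Let $y_n=y(n\Delta t)$, and let $\Gamma_n$ be the closed-loop cost on $[n\Delta t,(n+1)\Delta t]$. The remaining cost of the $n$-th optimal pair is $W_T(y_n)-\Gamma_n=W_{T-\Delta t}(y_{n+1})$. By \eqref{gamma} it is at most $\gamma\|y(t)\|^2$ throughout that interval. Therefore
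\[
W_T(y_n)-\Gamma_n\le\gamma\Gamma_n/\Delta t .
\]
Proposition~\ref{ratio} applies to $T-\Delta t$ with a small $\delta$, and gives
\[
W_T(y_{n+1})\le\big(1+e^{-c\sqrt\rho}\big)\big(W_T(y_n)-\Gamma_n\big)\le W_T(y_n)-\alpha^N\Gamma_n,
\]
where $\alpha^N=1-\gamma e^{-c\sqrt\rho}/\Delta t$. Summing over $n$ proves the cost bound, with a smaller $c$.

The two displays also show that $W_T(y_n)$ decays geometrically, and $\Gamma_n\le W_T(y_n)$, $W_T(y_0)\le\gamma\|y_\circ\|^2$. By \eqref{L2}, $\frac{\mathrm d}{\mathrm dt}\|y\|^2\le C_\rho(\|y\|^2+\lambda\|u\|^2)$. Hence $\|y\|^2\le\|y_\circ\|^2+C_\rho\Gamma_0$ on $[0,\Delta t]$, and $\|y\|^2\le\Gamma_{n-1}/\Delta t+C_\rho(\Gamma_{n-1}+\Gamma_n)$ on $[n\Delta t,(n+1)\Delta t]$ for $n\ge1$. This is global exponential stability.
\end{proof}

\subsection{Failure for short horizons}

\begin{proof}[Proof of Theorem~\ref{main}-2)]
Write $e(t)=E(y(t))-E(\phi)\ge0$. Consider a trajectory on $[0,T]$ with $y(0)\in\mathcal N$ and $e(0)\le1$, and put $U=\int_0^T\|u\|^2\dd t$. By \eqref{energy},
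\begin{equation}\label{eU}
e(t)\le1+U/4,\qquad\int_0^T\|f(y)\|^2\dd t\le C(U+2).
\end{equation}
By \eqref{well}, the trajectory cannot leave $\mathcal N$ while $e<c\kappa\sqrt\rho$, and $\|y-\phi\|\le C\|f(y)\|/\rho$ in $\mathcal N$. As $T\le\lambda\rho$, a trajectory that stays in $\mathcal N$ satisfies
\begin{equation}\label{inwell}
\int_0^T\big|\|y\|^2-\|\phi\|^2\big|\dd t\le C\rho^{-1/2}(U+2)^{1/2}.
\end{equation}
This applies to the control $u=0$. Comparing with it, we find for an optimal pair
\begin{equation}\label{compare}
\lambda U\le\int_0^T\|\phi\|^2-\|y\|^2\dd t+C\rho^{-1/2}.
\end{equation}

When $\|f(y)\|\le M$ we bound the integrand by \eqref{fine}. At all other times it is at most $1\le\|f(y)\|^2/M^2$. With \eqref{eU} and $T\le(1-\varepsilon)\lambda\rho\bar w$ we get
\[
\lambda U\le\frac{1-\varepsilon}{1-\eta}\,\lambda\big(U+4+\eta\sqrt\rho\big)+\frac C{M^2}(U+2)+1 .
\]
For $\eta\le\varepsilon/2$ and a large $M=M(\varepsilon)$ this gives $U\le C_\varepsilon(1+\eta\sqrt\rho)$. If $\eta$ is small, \eqref{eU} shows that the optimal trajectory stays in $\mathcal N$. Then \eqref{inwell} and \eqref{compare} imply $U\le1$ for large $\rho$, so $e\le2$ on $[0,T]$.

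Finally, \eqref{energy} and \eqref{well} give $e'\le-c\rho e+\|u\|^2/2$. Hence $e(\Delta t)\le\exp(-c\rho\Delta t)+1/2\le1$. By induction the closed loop stays in $\mathcal N$ with $e\le2$. The assertion follows from \eqref{well} and $\|\phi\|\to1$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[1)] In case 1) of the theorem, the closed-loop control for $y_\circ=\phi$ concentrates at the inflow boundary. Indeed, \eqref{energy} and $E(y)\ge-\rho\|y\|^2/2$ give $\int_0^\infty\|u\|_w^2\dd t\ge-4E(\phi)$. The cost bound and Proposition~\ref{steer} give $\int_0^\infty\|u\|^2\dd t\le-4E(\phi)+o(\rho)$. Thus $\iint u^2=(\bar w+o(1))\rho$, whereas $\iint(1-e^{-x/\theta})u^2=o(\rho)$.
\item[2)] The box constraints of \cite{AV15} cannot be kept fixed and finite in this regime. For bounded $u$, the inequality $e'\le-c\rho e+\|u\|^2/2$ keeps every trajectory from $\phi$ in $\mathcal N$ once $\rho$ is large.\hfill$\Diamond$
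\end{enumerate}
\end{remark}

\section{The minimal horizon of POD reduced-order models}\label{S4}

Let $X\subset V$ be a finite-dimensional space, for example the span of a POD basis, and let $\Pi$ be the $H$-orthogonal projection onto $X$. Put
\[
F(y)=\int_0^1\frac\theta2y_x^2+\frac\rho4(1-y^2)^2\dd x,
\]
and let $G(y)\in X$ be the $H$-gradient of $F|_X$. The Galerkin model of \eqref{pde} reads
\begin{equation}\label{rom}
y_t=-G(y)-\Pi y_x+\Pi u,\qquad y(t)\in X .
\end{equation}
It satisfies \eqref{L2}. As in \cite[Section~4.3]{AV15}, we ask when NMPC stabilizes this surrogate. By the \emph{reduced closed loop} we mean NMPC with \eqref{rom} as both model and plant.

\begin{theorem}\label{pod}
Fix $\theta,\lambda,\Delta t>0$, $\mathfrak l\in\mathbb N$ and $\varepsilon\in(0,1)$. For each $\rho$ let $X_\rho\subset V$ have dimension at most $\mathfrak l$ and contain a state $y_\rho$ with $F(y_\rho)=o(\rho)$. Then, for large $\rho$ and all $N$ with $N\Delta t\le(1-\varepsilon)\lambda\rho$, the reduced closed loop starting at $y_\rho$ satisfies $\|y(t)\|\ge1/2$ for all $t\ge0$.
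\end{theorem}

We use Yomdin's quantitative Sard theorem \cite[Chapter~1]{YC04}. For a polynomial $p$ of degree at most $k$ on $\mathbb R^n$, the set $\{p(x):|x|\le r,\ |\nabla p(x)|\le\delta\}$ is covered by intervals of length $\delta r$ whose number depends only on $n$ and $k$.

\begin{proof}
It suffices to prove the assertion along a subsequence of any sequence $\rho\to\infty$. We have
\begin{equation}\label{FR}
\big|1-\|y\|^2\big|\le2\sqrt{F(y)/\rho}.
\end{equation}
Let $Z=\{F(y):y\in X_\rho,\ F(y)\le\rho,\ \|G(y)\|\le\rho^{3/4}\}$. By \eqref{FR} and Yomdin's theorem, $Z$ is covered by a bounded number of intervals of length $2\rho^{3/4}$. Pass to a subsequence along which their centers, divided by $\rho$, converge. Then there are $\mu\in(0,1/8]$ and $\zeta=o(\rho)$ with
\begin{equation}\label{gap}
Z\cap[0,\mu\rho]\subset[0,\zeta].
\end{equation}

Let $(y,u)$ be optimal for \eqref{rom} on $[0,T]$, $T=N\Delta t$, and write $F(t)=F(y(t))$. Assume $F(0)\le\varepsilon\mu\rho/2$. We show, uniformly for such pairs, that $F\le\mu\rho$ on $[0,T]$ and $F(\Delta t)=o(\rho)$. The theorem then follows by induction and \eqref{FR}.

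\emph{Step 1.} Put $R=\|y\|^2$ and $U=\int_0^T\|u\|^2\dd t$. Note that $R(0)\le3$. For the zero control, \eqref{L2} gives $R'\le2\rho(1-R)$, so its cost is at most $T+1$. The optimal pair therefore satisfies
\[
\lambda U+\int_0^TR\dd t\le T+1\le\lambda\rho .
\]
From $R'\le\rho R(3-2R)+\|u\|^2/\rho$ and $U\le\rho$ we get $R\le4$. Moreover, \eqref{L2} implies $4F\ge\rho(1-R)+\langle u,y\rangle-R'/2$. Hence
\begin{equation}\label{UF}
\lambda U\le1+\int_0^T(1-R)\dd t\le C+\frac4\rho\int_0^TF\dd t .
\end{equation}

\emph{Step 2.} If $F(t)\in[0,\rho]\setminus Z$, then $\|G\|>\rho^{3/4}$ and $\|y_x\|\le C\rho^{-1/4}\|G\|$. At such times
\[
F'=\langle G,-G-y_x+u\rangle\le\min\Big\{\big(\tfrac14+o(1)\big)\|u\|^2,\ \tfrac12\|u\|^2-\tfrac14\rho^{3/2}\Big\}.
\]
Let $\Phi(r)$ be the measure of $[0,\min(r,\rho)]\setminus Z$, so that $\Phi(r)=r-o(\rho)$ on $[0,\rho]$. The derivative of $\Phi(F(t))$ equals $F'$ at almost all of the times just considered, and vanishes at almost all others. The first bound shows that $F$ never reaches $\rho$ and that
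\begin{equation}\label{Fst}
F(t)\le F(s)+U/4+o(\rho)\qquad(0\le s\le t\le T).
\end{equation}
The second shows that $\{t:F(t)\notin Z\}$ has measure $O(\rho^{-1/2})$.

\emph{Step 3.} Inserting \eqref{Fst} into \eqref{UF} gives $U\le(1-\varepsilon)(4F(0)+U)+o(\rho)$. Thus $F(t)\le F(0)/\varepsilon+o(\rho)\le\mu\rho$. By \eqref{gap}, $F\le\zeta$ outside a set of times of measure $O(\rho^{-1/2})$. Now \eqref{UF} yields $U=o(\rho)$. There is also $s\le\Delta t$ with $F(s)\le\zeta$, and \eqref{Fst} gives $F(\Delta t)=o(\rho)$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[1)] Lemma~\ref{bump} below gives $F(\phi)=O(\sqrt\rho)$. Since $V\subset L^\infty$, the hypothesis of Theorem~\ref{pod} holds whenever the $V$-distance from $\phi$ to $X_\rho$ tends to zero. This is what we mean by resolving the positive steady state.
\item[2)] The ratio of the reduced to the full minimal horizon is asymptotically at least $1/\bar w>\max(1,1/\theta)$. For $\theta=1$, $1/2$ and $1/10$, which occur in \cite{AV15}, the bound is about $1.58$, $2.31$ and $10$.\hfill$\Diamond$
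\end{enumerate}
\end{remark}

\section{Conclusions}

For unconstrained controls and $\rho\to\infty$, the minimal globally stabilizing horizon is asymptotic to $\lambda\rho\,\theta(1-e^{-1/\theta})$. At any fixed fraction below this value, NMPC stays at the wrong steady state. At any fixed fraction above it, NMPC is almost optimal. Galerkin models of bounded rank that resolve this steady state lose the factor $\theta(1-e^{-1/\theta})$.

The results are asymptotic, and the proofs give no explicit $\rho_0$. For reduced models we have proved only a lower bound. We do not know how fast the rank must grow with $\rho$ to recover $T_*$.

\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}

\section{Proof of Proposition~\ref{static}}\label{AppA}

In both appendices we use the variables $\xi=\Lambda x$ and $s=\rho t$, where
\[
\Lambda=\sqrt{\rho/\theta},\qquad\nu=\frac1{\theta\Lambda}.
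\]
Then $w=e^{-\nu\xi}$, $f(y)=\rho g(y)$ and $E(y)=(\rho/\Lambda)\mathcal E(y)$, with
\[
g(y)=y''-\nu y'+y-y^3,\qquad\mathcal E(y)=\int_0^\Lambda w\Big(\frac{y'^2}2-\frac{y^2}2+\frac{y^4}4\Big)\dd\xi .
\]
Norms in $\xi$ are written $|\cdot|_p$ and $|\cdot|_{H^k}$. We have $|y|_2^2=\Lambda\|y\|^2$ and
\begin{equation}\label{gsmall}
|g(y)|_2=\theta^{-1}\Lambda^{-3/2}\|f(y)\|,\qquad|g(y)|_1\le\nu\|f(y)\| .
\end{equation}

\begin{lemma}\label{first}
Let $y\in H^2\cap H^1_0(0,\Lambda)$ and $|g(y)|_2\le1/5$. Then $|y|\le6/5$, and $q=(y'^2+y^2-y^4/2)^{1/2}$ satisfies $q\ge\max(|y'|,|y|/2)$ and
\[
|y'(0)|-|g(y)|_1\le q\le e^{1/\theta}\big(|y'(0)|+|g(y)|_1\big).
\]
\end{lemma}

\begin{proof}
Testing $g(\pm y)$ with $\zeta=(\pm y-1)_+$ gives $|\zeta|_\infty\le|\zeta|_{H^1}\le|g(y)|_2$. This proves the first two claims. From $qq'=\nu y'^2+g(y)y'$ we get $-|g(y)|\le q'\le\nu q+|g(y)|$, and we integrate.
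\end{proof}

Fix $a\in(0,1/8]$. From now on $c$ and $C$ may depend on $a$. We shall use the following observation.
\begin{itemize}
\item[$(*)$] If $q\ge a$ between two consecutive zeros of $y$, then $|y'|\ge a/2$ wherever $|y|\le a/4$. Hence $|y|>a/4$ at distance more than $1/2$ from both zeros.
\end{itemize}

Let $\pi_\nu=\pi(1-\nu^2/4)^{-1/2}$. The Dirichlet problem $g(B)=0$ on $(0,l)$ has a positive solution exactly when $l>\pi_\nu$. This \emph{bump} $B=B_l$ is unique and less than one \cite[Chapter~3]{CC03}. We put $B_l=0$ for $l\le\pi_\nu$, and
\[
\alpha(l)=B_l'(0),\qquad\beta(l)=-B_l'(l).
\]
The linearization $\mathcal L=\partial_\xi^2-\nu\partial_\xi+1-3B^2$ at a bump is invertible because $\mathcal LB=-2B^3<0$. So bumps depend smoothly on $(l,\nu)$, including at $\nu=0$. By compactness, $\alpha,\beta\to0$ as $l\downarrow\pi_\nu$, uniformly for small $\nu$. We call $l$ \emph{admissible} if $\alpha(l)\ge a$.

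\begin{lemma}\label{bump}
Let $\nu\ge0$ be small.
\begin{enumerate}
\item[\rm1)] Every bump satisfies $\alpha<2^{-1/2}$, $0\le\beta-\alpha\le2\nu$, $\int B'^2\le2$, and
\begin{gather*}
(1-2\beta^2)_+^{1/2}\le\frac{\pi^2}{l^2}+\frac{\nu^2}4,\\
\int_0^l(1-B^2)\le\pi+\nu l,\qquad\int_0^l(1-B^4)\ge\pi-C\nu l .
\end{gather*}
\item[\rm2)] For admissible $l$ we have $\beta-\alpha\ge c\nu$, $\alpha\le2^{-1/2}-c\nu$, and
\[
1-B\le C\big(e^{-c\xi}+e^{-c(l-\xi)}\big),\qquad|\partial_lB|\le C,\qquad0<\alpha'(l),\beta'(l)\le C .
\]
\item[\rm3)] Let $0<l\le\Lambda$. Let $p\ge0$ be bounded, with $p\ge a^2/16$ at distance more than $1/2$ from $\{0,l\}$. Then, for $\zeta\in H^1_0(0,l)$,
\[
\int_0^lw\big(\zeta'^2+(B_l^2-1+p)\zeta^2\big)\ge c|\zeta|_{H^1}^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
1) For $y=B$ we have $(q^2)'=2\nu B'^2$, so $q$ increases from $\alpha$ to $\beta$. At the maximum of $B$ we have $q^2<1/2$. Testing the equation with $1-B$ gives $\int B'^2\le\alpha+\beta$. Since $\beta^2-\alpha^2=2\nu\int B'^2$, the first three claims follow.

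Next, $(1-B^2)^2\ge1-2q^2\ge1-2\beta^2$. The positive function $\tilde B=e^{-\nu\xi/2}B$ solves $\tilde B''+(1-B^2-\nu^2/4)\tilde B=0$. Sturm comparison gives the fourth claim.

Put $r^2=B^2+B'^2$. The argument of $B'+\mathrm iB$ runs from $0$ to $\pi$ and has derivative $1-B^4/r^2-\nu BB'/r^2$. Thus $\int B^4/r^2$ differs from $l-\pi$ by at most $\nu l/2$. The two integral bounds follow from $B^2\le r^2\le\beta^2+1/2\le1+C\nu$.

2) By $(*)$, the integral of $B'^2$ up to the maximum of $B$ is at least $a^2/8$. This gives the first two bounds. The function $\zeta=1-B$ solves $\zeta''-\nu\zeta'=B(1+B)\zeta$, so $(*)$ and the maximum principle give the third.

A computation shows
\[
\mathcal L(B'^2)=2B''^2-(1-3B^2)B'^2\le4B^2-(1-3B^2-4\nu^2)B'^2 .
\]
Where $B\le a/4$ we have $B'^2\ge15a^2/16$, and this expression is negative. Everywhere it is at most $7$. Hence $S=B+a^3B'^2/256$ satisfies $\mathcal LS<0$ and $c\le S\le2$.

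The functions $\zeta_1=\partial_lB$ and $\zeta_2=\partial_lB+B'$ solve $\mathcal L\zeta=0$, with boundary values $(0,\beta)$ and $(\alpha,0)$. The maximum principle for $\zeta_i/S$ gives $0\le\zeta_i\le C$. The equation then bounds $\zeta_i'$. Finally, $\alpha'=\zeta_1'(0)$ and $\beta'=-\zeta_2'(l)$ are nonnegative, and they are nonzero by uniqueness for the initial value problem.

3) Denote the integral by $Q$. For $p=0$ it is nonnegative: either $B_l$ is a positive solution of the associated linear equation, or $l\le\pi_\nu$. So $\int wp\zeta^2\le Q$. Poincar\'e's inequality near the two endpoints gives $\int w\zeta^2\le CQ+\frac12\int w\zeta'^2$. Combine this with $\int w\zeta'^2\le Q+\int w\zeta^2$.
\end{proof}

A \emph{chain} is a sequence $(l_1,\dots,l_n)$ of admissible lengths. Its \emph{nodes} are $z_0=0$ and $z_j=l_1+\dots+l_j$. Its \emph{defects} are $J_j=\alpha(l_{j+1})-\beta(l_j)$ for $1\le j<n$. We call it \emph{balanced} if all $|J_j|\le\Lambda^{-5/4}$.

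For a balanced chain and large $\Lambda$, Lemma~\ref{bump} gives
\begin{equation}\label{mono}
c\nu\le\alpha(l_{j+1})-\alpha(l_j)\le3\nu ,
\end{equation}
so the lengths increase with $j$. It also gives $\beta(l_{n-k})\le2^{-1/2}-c\nu k$, and therefore
\begin{equation}\label{lengths}
l_{n-k}\le C(\Lambda/k)^{1/4}\qquad(1\le k<n).
\end{equation}

\begin{lemma}\label{approx}
Let $\|f(y)\|\le M$ and $|y'(0)|\ge4a$, and let $\Lambda$ be large. Then the zeros of $y$ are the nodes of a balanced chain, and
\[
\sum_j\int_{z_{j-1}}^{z_j}\big(|y(\xi)|-B_{l_j}(\xi-z_{j-1})\big)^2\dd\xi\le CM^2\Lambda^{-3}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{first}, $q\ge3a$, so the zeros are simple. On a nodal interval $I$ of length $l$, let $B$ be the translate of $B_l$. The difference $\zeta=|y|-B$ solves
\[
\zeta''-\nu\zeta'-(B^2-1+p)\zeta=\pm g(y),\qquad p=y^2+|y|B .
\]
By $(*)$, Lemma~\ref{bump}-3) applies. With the equation it gives $|\zeta|_{H^2}\le C|g(y)|_{L^2(I)}$. As $\zeta'$ has a zero, $|\zeta'|_\infty$ obeys the same bound. By \eqref{gsmall}, $l$ is admissible, the defects are $O(\Lambda^{-3/2})$, and the stated estimate holds.
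\end{proof}

\begin{proof}[Proof of Proposition~\ref{static}]
Put $A_2(y)=\int_0^\Lambda(1-y^2)$ and $A_4(y)=\int_0^\Lambda w(1-y^4)$. Integration by parts gives
\begin{equation}\label{EA}
4\mathcal E(y)=A_4(y)-\bar w\Lambda-2\int_0^\Lambda wg(y)y .
\end{equation}
We have $\phi=B_\Lambda$, and $\Lambda$ is admissible by Lemma~\ref{bump}-1). So $A_2(\phi)$ and $A_4(\phi)$ are bounded, which gives the two limits.

1) Testing $g(y)$ with $y$ yields $\int q^2\le3|y|_2^2+|g(y)|_2^2$. Thus $\min q^2\le CD(y)$, and \eqref{sup} follows from Lemma~\ref{first} and \eqref{gsmall}.

The last term in \eqref{EA} is $O(1/\Lambda)$, and $\rho/\Lambda=\sqrt{\theta\rho}$. For \eqref{fine} it therefore suffices to show
\begin{equation}\label{AA}
A_4(y)-A_4(\phi)\ge(1-\eta)\bar w\big(A_2(y)-A_2(\phi)\big)-o(1)
\end{equation}
along a subsequence of any sequence of such states with $\Lambda\to\infty$. Choose $a$ so that $(10e^{1/\theta}a)^4\le\eta/2$.

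If $|y'(0)|\le4a$, then $|y|\le10e^{1/\theta}a$ by Lemma~\ref{first}. Hence $A_4(y)\ge(1-\eta/2)\bar w\Lambda$ and $A_2(y)\le\Lambda$, and \eqref{AA} holds.

Otherwise Lemma~\ref{approx} lets us replace $|y|$ by $n$ bumps, changing $A_2$ and $A_4$ by $o(1)$. By Lemma~\ref{bump}-1), bump $j$ contributes at most $\pi+\nu l_j$ to $A_2$. It contributes at least $(\pi/l_j)\int_{z_{j-1}}^{z_j}w-C\nu l_j$ to $A_4$. Both $w$ and the step function with values $1/l_j$ are nonincreasing. Chebyshev's integral inequality therefore gives
\[
A_4(y)\ge\pi\bar wn-C,\qquad A_2(y)\le\pi n+C .
\]
This proves \eqref{AA} if $n\to\infty$.

It remains to treat constant $n$. Then $z_{n-1}=O(\Lambda^{1/4})$ by \eqref{lengths}. Each of the first $n-1$ bumps contributes at least $\pi-o(1)$ to $A_4$ and at most $\pi+o(1)$ to $A_2$. The end slopes of the last bump and of $\phi$ tend to $2^{-1/2}$. Seen from either endpoint, both functions thus converge locally uniformly to $\tanh(\xi/\sqrt2)$. By the exponential bound in Lemma~\ref{bump}-2), their contributions to $A_2$ and to $A_4$ differ by $o(1)$. So \eqref{AA} holds in this case too.

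Estimate \eqref{coarse} follows from \eqref{fine}, with a smaller $\eta$, and the two limits.

2) Put $\zeta=y-\phi$, so that $d(y)=\sqrt{\theta\rho}\,|\zeta|_{H^1}^2$. Let $Q=\int w(\zeta'^2+(3\phi^2-1)\zeta^2)$. By Lemma~\ref{bump}-3) with $p=2\phi^2$, $Q$ is comparable to $|\zeta|_{H^1}^2$. Since $|\zeta|_\infty\le|\zeta|_{H^1}$,
\[
\mathcal E(y)-\mathcal E(\phi)=\tfrac12Q+O\big(|\zeta|_{H^1}^3\big),\qquad-\int wg(y)\zeta=Q+O\big(|\zeta|_{H^1}^3\big).
\]
For small $\kappa$ we conclude that $c|\zeta|_{H^1}^2\le\mathcal E(y)-\mathcal E(\phi)\le C|g(y)|_2^2$. This is \eqref{well}.
\end{proof}

\section{Proof of Proposition~\ref{steer}}\label{AppB}

A \emph{path} is a function $y\in H^1(0,S;L^2)\cap L^2(0,S;H^2\cap H^1_0)$ of $(\xi,s)$. It solves \eqref{pde} with $u=\rho(y_s-g(y))$. Define its \emph{excess} by
\[
\Ex=\iint w\,(y_s+g(y))^2+(1-w)(y_s-g(y))^2\dd\xi\dd s\le2\iint y_s^2+g(y)^2 .
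\]
Since $\frac{\mathrm d}{\mathrm ds}\mathcal E(y)=-\int wg(y)y_s$, we have
\begin{equation}\label{excess}
\int\|u\|^2\dd t=4\big(E(y(S))-E(y(0))\big)+\frac\rho\Lambda\Ex .
\end{equation}
We shall join the given state to zero with an excess that is an arbitrarily small multiple of $\Lambda$. The path repeatedly creates new zeros near $\xi=0$ and then lets all zeros spread out slowly.

\subsection{Tools}

\emph{Segments.} If $|y^0|,|y^1|\le2$ and $0\le\sigma\le1$, then pointwise
\begin{equation}\label{segment}
\big|g\big((1-\sigma)y^0+\sigma y^1\big)\big|\le|g(y^0)|+|g(y^1)|+12|y^0-y^1| .
\end{equation}
Suppose $|g(y^i)|_2=o(1)$. Then the segment from $y^0$ to $y^1$, traversed in unit time, has excess at most $C_0|y^0-y^1|_2^2+o(1)$. Here and below $C_0$ depends only on $\theta$.

\emph{Profiles.} Let $\chi(\xi)=\xi(1-\xi)_+^2$ and $J_0=0$. The \emph{profile} of a chain of total length $\Lambda$ is
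\[
Y(\xi)=(-1)^{j-1}\big(B_{l_j}-J_{j-1}\chi\big)(\xi-z_{j-1}),\qquad z_{j-1}\le\xi\le z_j .
\]
The slopes match at the nodes, so $Y\in H^2\cap H_0^1$. Also $|Y|\le2$. By Lemma~\ref{bump}-2),
\begin{equation}\label{profile}
|g(Y)|_2^2\le C\sum_jJ_j^2,\qquad|\partial_\sigma Y|\le C\max_j|\partial_\sigma z_j| ,
\end{equation}
where the second bound refers to a $C^1$ family of chains. For a balanced chain, $|g(Y)|_2^2\le C\Lambda^{-3/2}$ and hence $|g(Y)|_1=o(1)$.

\emph{Extension and compression.} In front of a balanced chain we can put a length $l_0$ with $\beta(l_0)=\alpha(l_1)$, by the intermediate value theorem. Then $\alpha(l_0)\ge\alpha(l_1)-2\nu$. We can also vary the total length $L$ while keeping the defects fixed. Since $\alpha',\beta'>0$, the implicit function theorem gives smooth lengths $l_j(L)$ with $l_j'>0$ and $\sum_jl_j'=1$. By \eqref{mono}, $L$ can be decreased as long as $l_1$ stays admissible.

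\subsection{Creation of zeros}

Let $g_0(y)=y''+y-y^3$. For $l>\pi$ let $P_l$ be the odd $2l$-periodic extension of the bump with $\nu=0$. Put $\tau(s)=\min(s,1)$.

We use Henry's theorem \cite{Hen85} on the Dirichlet problem for $y_s=g_0(y)$ on a bounded interval. Given two nonzero equilibria, of which the first has more nodal intervals, there is an orbit that tends to the first as $s\to-\infty$ and to the second as $s\to\infty$. By parabolic regularity the convergence holds in $C^2$.

\begin{lemma}\label{cell}
Let $K\subset(\pi,\infty)$ be a compact interval, $m\in\mathbb N$ and $h\in(0,1)$. There are an even $k$ and a time $S\ge1$ with the following property. Whenever $l$ and $\hat l=ml/(m+1)$ lie in $K$, there is a function $Q$ on $[0,kml]\times[0,S]$ with
\[
\iint(Q_s+g_0(Q))^2\le hk,\qquad\iint(Q_s-g_0(Q))^2\le C_Kk ,
\]
where $C_K$ depends only on $K$. It coincides with $Q^0=(1-\tau)P_l+\tau P_{\hat l}$ at $s=0$, at $s=S$, and near $\xi=0$ and $\xi=kml$. The functions $Q,Q_s,Q',Q''$ are bounded uniformly in $l$.
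\end{lemma}

\begin{proof}
On $[0,ml]$ the equilibria $P_{\hat l}$ and $P_l$ have $m+1$ and $m$ nodal intervals. Reverse the connecting orbit in time, truncate it, and join its ends to their limits by segments. This gives a path $Q$ from $P_l$ to $P_{\hat l}$ with $\iint(Q_s+g_0(Q))^2<h/2$.

For nearby values of $l$, dilate $Q$ in $\xi$ and correct its end states by a term affine in $s$. The strict inequality persists. A path can also be prolonged by resting at $P_{\hat l}$. By compactness we obtain a common $S$ and uniform bounds.

Let $e(l)=\int_0^l(P_l'^2/2-P_l^2/2+P_l^4/4)$, which is Lipschitz on $K$. Then
\[
\iint(Q_s-g_0(Q))^2=\iint(Q_s+g_0(Q))^2+4\big((m+1)e(\hat l)-me(l)\big)\le C_K .
\]
Extend $Q$ to $[0,kml]$ by odd reflections. This preserves the end states $P_l$ and $P_{\hat l}$ and multiplies both integrals by $k$. Finally, blend $Q$ into $Q^0$ with a cutoff within distance one of $\xi=0$ and $\xi=kml$. This changes the integrals by amounts bounded independently of $k$. Take $k$ large.
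\end{proof}

\begin{lemma}\label{step}
Let $b\in(0,1)$. There is $C_b$, depending only on $\theta,a,b$, with the following property. Let $h>0$ be sufficiently small and then $\Lambda$ sufficiently large. Put $m=\lceil h^{-3}\rceil$, and let $r$ be an even integer with $|r-h\Lambda/m|\le1$.

Consider a balanced chain of total length $\Lambda$ with $n\ge b\Lambda$ members and $\alpha(l_1)\ge2a$. Its profile can be joined to the profile of a balanced chain with $n+r$ members by a path with $\Ex\le C_b\sqrt h\,r$. The duration is at most $2\Lambda r/\sqrt h$, and the path is bounded in $L^\infty$ independently of $\Lambda$ and of the chain.
\end{lemma}

\begin{proof}
By \eqref{lengths}, the first $b\Lambda/2$ lengths of any balanced chain with at least $b\Lambda$ members are bounded in terms of $b$. Let $K\subset(\pi,\infty)$ be a compact interval that contains all admissible lengths up to this bound, for all small $\nu$. On $K$ the derivative $\alpha'$ has a positive lower bound. By \eqref{mono}, every such chain satisfies
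\begin{equation}\label{slowly}
0<l_{j+1}-l_j\le C_b/\Lambda\qquad(j+1\le b\Lambda/2).
\end{equation}

\emph{Step 1: an intermediate chain.}
Put $j_\pm=(m+1\pm h)r$ and $j_0=\lceil j_+\rceil+1$. For small $h$ we have $j_0+1\le2h\Lambda\le b\Lambda/2$. Define a $C^1$ function $\iota$ by $\iota(0)=0$ and
\[
\iota'=\frac m{m+1}\ \text{ on }[0,j_-],\qquad\iota'\text{ affine on }[j_-,j_+],\qquad\iota'=1\ \text{ on }[j_+,\infty).
\]
Then $\iota(j)=j-r$ for $j\ge j_+$. Let $z(\cdot)$ be the piecewise linear interpolant of $j\mapsto z_j$. Define new nodes $\hat z_j=z(\iota(j))$ for $0\le j\le n+r$, with lengths $\hat l_j=\int_{j-1}^jz'(\iota)\iota'$. Since $\hat l_j\ge ml_1/(m+1)$ and $\alpha'\le C$, these are admissible for small $h$.

By \eqref{slowly}, $|\hat l_{j+1}-\hat l_j|\le C_b/\Lambda$ for $j<j_0$, except for at most $2hr+3$ indices, for which $C_b/(hrm)$ must be added. Hence
\begin{equation}\label{increments}
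\sum_{j<j_0}(\hat l_{j+1}-\hat l_j)^2\le C_b\Big(\frac h\Lambda+\frac1{hrm^2}\Big)\le\frac{C_bh}\Lambda .
\end{equation}
By Lemma~\ref{bump}, every chain satisfies
\begin{equation}\label{defect}
|J_j|\le C|l_{j+1}-l_j|+2\nu .
\end{equation}
For $j\ge j_0$ the defects of the new chain are defects of the old one. So its profile $\hat Y$ has $|g(\hat Y)|_2^2\le C_bh/\Lambda$. As $r$ is even, $\hat Y$ equals the old profile $Y$ on $[\hat z_{j_0},\Lambda]$.

\emph{Step 2: from $Y$ to $\hat Y$.}
Take $k$ and $S$ from Lemma~\ref{cell}; they do not depend on $\Lambda$. For $i\ge0$ with $(i+1)k(m+1)\le j_-$, consider the \emph{cell}
\[
[z_{ikm},z_{(i+1)km}]=[\hat z_{ik(m+1)},\hat z_{(i+1)k(m+1)}].
\]
There are at most $r/k$ cells. They cover $[0,\hat z_{j_0}]$ up to an interval of length at most $C_bhr$. Write the length of a cell as $kml$, and translate the corresponding $Q$ and $Q^0$ to it. Extending each $Q-Q^0$ by zero, we define a path from $Y$ to $\hat Y$ by
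\[
y=(1-\tau)Y+\tau\hat Y+\sum_{\text{cells}}(Q-Q^0),\qquad0\le s\le S .
\]

As $\Lambda\to\infty$, the old and new lengths in a cell are $l+o(1)$ and $\hat l+o(1)$, and the defects are $o(1)$. Both profiles start each cell with positive slope, since $k$ is even. So $Y$ and $\hat Y$ differ from the translates of $P_l$ and $P_{\hat l}$ by $o(1)$ in $W^{2,\infty}$, uniformly over the cells. Consequently $y_s=Q_s+o(1)$ and $g(y)=g_0(Q)+o(1)$ there.

On the cells we have $1-w\le\nu\xi\le C_bh$. By Lemma~\ref{cell}, they contribute at most
\[
\frac rk\big(hk+C_bh\,C_Kk+o(1)\big)\le C_bhr
\]
to the excess. Outside the cells the path is a segment for $s\le1$ and rests at $\hat Y$ afterwards. By \eqref{segment}, this part contributes at most $C_bhr+o(1)$.

\emph{Step 3: spreading the zeros.}
Extend the old chain $r$ times at the front. The result $(l_j^1)_{j\le n+r}$ is balanced, with $\alpha(l^1_1)\ge2a-2\nu r$. Its total length is $\Lambda+\Delta$, where $0<\Delta\le C_br$. Compress it to chains $l^\sigma$ of total length $\Lambda+\sigma\Delta$, with $\sigma$ decreasing from $1$.

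At each stage one of the first $mr$ lengths has decreased by at most $\Delta/(mr)\le C_b/m$. By \eqref{mono},
\[
\alpha(l_1^\sigma)\ge2a-2\nu r-C_b/m-3\nu mr\ge3a/2
\]
for small $h$. So the compression continues down to $\sigma=0$.

Put $d_j=\hat l_j-l_j^1$. Then $\sum d_j=-\Delta$, and $d_j=0$ for $j\ge j_0$. For $j<j_0$ we have $|d_j|\le C_b/m$. This follows from $|\iota'-1|\le1/m$, from $j\le\iota(j)+r\le j+r$, and from \eqref{slowly} for $l^1$. In particular $\sum|d_j|\le C_br$.

For small $h$, the lengths $l^\sigma_j+\sigma d_j$ are thus admissible. They form a chain of total length $\Lambda$, which is $(\hat l_j)$ for $\sigma=1$ and is balanced for $\sigma=0$. Its nodes satisfy $|\partial_\sigma z_j|\le\Delta+\sum|d_j|\le C_br$. For $j<j_0$ we bound its defects by \eqref{defect}, using \eqref{increments} and \eqref{slowly} for $l^\sigma$ and $l^1$. The other defects are at most $\Lambda^{-5/4}$. Hence $\sum J_j^2\le C_bh/\Lambda$.

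Let $\sigma$ decrease from $1$ to $0$ at constant speed in time $S'=\Lambda r/\sqrt h$. By \eqref{profile}, the resulting path of profiles has
\[
\Ex\le C_b\Big(\frac{\Lambda r^2}{S'}+\frac{S'h}\Lambda\Big)\le C_b\sqrt h\,r .
\]
Concatenating the paths of Steps 2 and 3 proves the lemma.
\end{proof}

\subsection{The complete path}

\begin{proof}[Proof of Proposition~\ref{steer}]
We fix small $a$, $b$ and $h$, in this order, and let $\Lambda\to\infty$. All estimates are uniform for $\|f(y)\|\le M$. Since $g$ is odd, overall signs of profiles play no role.

Call the given state, or a balanced profile, \emph{small} if its slope at $\xi=0$ has modulus at most $4a$. By Lemma~\ref{first}, a small state is bounded by $10e^{1/\theta}a$. The segment from it to zero has excess at most $C_0a^2\Lambda+o(1)$.

If $y$ is not small, Lemma~\ref{approx} shows that a segment of excess $o(1)$ joins it to a balanced profile. Let $n$ be the number of members of the chain.

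Suppose $n<b\Lambda$. We build a balanced chain with $n'=\lceil b\Lambda\rceil$ members by extending the one-member chain $(\Lambda)$ and compressing the result to total length $\Lambda$. Throughout, the last length is at least $\Lambda/n'\ge1/(2b)$. For small $b$, Lemma~\ref{bump}-1) therefore keeps $\alpha(l_1)\ge1/2-2\nu n'\ge2a$, so the construction is possible.

For both chains, \eqref{lengths} shows that the last interval starts at a point $\xi\le Cb^{3/4}\Lambda$. On that interval the profile is within $L^2$-distance $C$ of $1$ or $-1$, by Lemma~\ref{bump}-2). Choose the sign of the new profile so that these constants agree. The segment between the two profiles then has excess at most $Cb^{3/4}\Lambda$. We may thus assume $n\ge b\Lambda$.

Now apply Lemma~\ref{step} as long as the profile is not small. Each application adds $r$ members, and a chain of total length $\Lambda$ has fewer than $\Lambda/\pi$ members. So a small profile is reached after at most $\Lambda/r$ applications. We finish with the segment to zero.

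The complete path satisfies
\[
\Ex\le\big(C_0a^2+Cb^{3/4}+C_b\sqrt h+o(1)\big)\Lambda .
\]
Here $C_0$ is independent of $a,b,h$, the constant $C$ is independent of $b,h$, and $C_b$ is independent of $h$. So the bracket can be made less than $\eta/(2\lambda)$. The path is uniformly bounded and has duration $O(\Lambda^2)$ in $s$, which is $O(1)$ in $t$. Hence $\int\|y\|^2\dd t=O(1)$. By \eqref{excess},
\[
W_\infty(y)\le-4\lambda E(y)+\eta\rho/2+O(1).\qedhere
\]
\end{proof}

\end{document}
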